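# Termination of the Majorization Method for Unidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** In one dimension the majorization (SMACOF) algorithm for metric least squares scaling stops after finitely many steps. We ask how many, for $n$ objects and exact arithmetic. With unit weights the worst case is $2^{\Theta(n)}$. The upper bound comes from a monotonicity property: from the first iterate on, each configuration is majorized by its successor in the sense of Hardy, Littlewood and Pólya. The lower bound holds from the classical scaling start and, for other data, from most random starts. With arbitrary positive weights the worst case over data and starts is $n^{\Theta(n)}$. We also show that predicting the final order from a given start is PSPACE-complete, even with unit weights. The dissimilarities in our constructions are not required to satisfy the triangle inequality. With unit weights they must span an exponential range, because the number of steps is at most of order $n^3$ times the ratio of the largest to the smallest positive dissimilarity.

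**Keywords:** Unidimensional scaling; Guttman transform; Finite convergence; Majorization order; Computational complexity.

## 1. Introduction

The theory of the majorization method for multidimensional scaling measures speed by the eigenvalues of the derivative of the Guttman transform (de Leeuw 1988, 2024). In one dimension this derivative is zero wherever it exists, and the iterations terminate (de Leeuw and Heiser 1977). De Leeuw (1988, Section 5) therefore leaves this case out of his study of rates. But a finite number of steps can be a large number. The argument for termination says only that no ordering of the objects is visited twice, which gives a bound of factorial size. In this paper we ask what the true bound is.

The answer depends on the weights. With unit weights the algorithm cannot use a *subset* of the objects twice, in a sense made precise below, and it stops in fewer than $2^{n+1}$ steps. It can need about $2^{n/2}$ steps. With general weights the restriction disappears, and $n^{(1/10-o(1))n}$ steps can be needed. Moreover, the unit-weight iterations are rich enough to evaluate quantified Boolean formulas.

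Earlier work on unidimensional scaling is mostly about the local minima and the search for the best one (Defays 1978; Hubert and Arabie 1986; Pliner 1996; Palubeckis 2013). Demaine et al. (2021) prove that a weighted version of this search is NP-hard. Termination is a general property of iterated linear optimization over a polytope (Felzenszwalb, Klivans and Paul 2021). We know of no previous improvement of the factorial bound for the Guttman iterations, and of no superpolynomial lower bound on their number.

Exponential running times and PSPACE-hardness are known for symmetric threshold networks (Goles and Olivos 1981; Orponen 1996) and for $k$-means (Vattani 2011; Roughgarden and Wang 2016). From that literature we borrow the idea of a small-scale mechanism that triggers a larger one and is then restarted by it. The constructions have to be different here, since with unit weights two objects can exchange information only by passing each other.

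## 2. Notation and Terminology

There are $n$ objects, with symmetric non-negative *dissimilarities* $\delta_{ij}$ and *weights* $w_{ij}$, both zero on the diagonal. The pairs with positive weight form a connected graph. A *configuration* is a vector $x\in\mathbb R^n$, and its loss is

$$\sigma(x)=\sum_{i<j}w_{ij}(\delta_{ij}-|x_i-x_j|)^2 .$$

Let $V$ have off-diagonal elements $-w_{ij}$ and zero row sums, and let $V^+$ be its Moore-Penrose inverse. The *Guttman transform* is

$$\Gamma(x)=V^+b(x),\qquad b_i(x)=\sum_j w_{ij}\delta_{ij}\operatorname{sign}(x_i-x_j),\tag{1}$$

with $\operatorname{sign}0=0$. The algorithm is $x^{k+1}=\Gamma(x^k)$, and it decreases the loss strictly unless $x^{k+1}=x^k$ (Guttman 1968; de Leeuw 1988). The *number of steps* $N$ is the least $k\ge1$ with $x^{k+1}=x^k$. The configurations $x^1,\dots,x^N$ are distinct, and each is determined by a weak order of the objects. Thus

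$$N\le n^n.\tag{2}$$

Up to Section 7 all weights are one, so that $\Gamma(x)=b(x)/n$. Only the order of $x$ matters, and we rescale the iterates by $n/2$. The algorithm becomes

$$x_i^{k+1}=\tfrac12\sum_j\delta_{ij}\operatorname{sign}(x_i^k-x_j^k).\tag{3}$$

We say that $i$ is *below* $j$ if $x_i<x_j$. For a set $S$ of objects let $x(S)=\sum_{i\in S}x_i$. A nonempty proper subset $S$ is an *upper set* of $x$ if every object outside $S$ is below every object in $S$. Finally, $\tau_s(x)$ is the sum of the $s$ largest coordinates of $x$.

## 3. Upper Bounds for Unit Weights

Define

$$f(S)=\tfrac12\sum_{i\in S,\,j\notin S}\delta_{ij}.$$

If we sum (3) over $S$, the pairs inside $S$ cancel. For $k\ge1$ this gives

$$f(S)-x^k(S)=\tfrac12\sum_{i\in S,\,j\notin S}\delta_{ij}\{1-\operatorname{sign}(x_i^{k-1}-x_j^{k-1})\}.\tag{4}$$

Thus $x^k(S)\le f(S)$, with equality if $S$ is an upper set of $x^{k-1}$. This is the greedy description of the base polytope of the cut function $f$ (Edmonds 1970). It has the following consequence for the iterations.

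**Theorem 1:** *With unit weights, $\tau_s(x^{k+1})\ge\tau_s(x^k)$ for all $k\ge1$ and all $s$.*

*Proof:* If $S$ is an upper set of $x^k$ with $s$ elements, then

$$\tau_s(x^k)=x^k(S)\le f(S)=x^{k+1}(S)\le\tau_s(x^{k+1}).\tag{5}$$

For $s=0$ and $s=n$ both sides of the asserted inequality are zero. Between two consecutive values of $s$ covered so far, $\tau_s(x^k)$ is linear in $s$, while $\tau_s(x^{k+1})$ is concave. The inequality follows for all $s$. Q.E.D.

So $x^{k+1}$ majorizes $x^k$, and $\sum_i\psi(x_i^k)$ is nondecreasing for every convex $\psi$ (Marshall and Olkin 1979). The case $\psi(t)=t^2$ is part of Theorem 1 of de Leeuw (1988).

**Theorem 2:** *With unit weights, and from any start,*

*(a) $N<2^{n+1}$;*

*(b) $N\le 1+\frac13(n^3-n)\,\delta_{\max}/\delta_{\min}$, where $\delta_{\max}$ and $\delta_{\min}$ are the largest and the smallest positive dissimilarity, if there is one.*

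*Proof:* Call a time $k\ge1$ *productive* if some upper set $S$ of $x^k$ has $x^k(S)<f(S)$. By (5) and Theorem 1 we then have $\tau_{|S|}(x^l)\ge f(S)$ for all $l>k$. The same $S$ therefore cannot serve again, and there are at most $2^n-2$ productive times.

By (4) and (5), each productive time also increases $\sum_s\tau_s(x^k)$ by at least $\delta_{\min}/2$. This sum never decreases, and it lies between zero and $\frac12\delta_{\max}\sum_s s(n-s)$. Hence there are at most $\frac16(n^3-n)\delta_{\max}/\delta_{\min}$ productive times.

It remains to show that for $1\le k<N$ either $k$ or $k+1$ is productive. If $k$ is not productive, then (4) shows that every strict inequality $x_i^k>x_j^k$ with $\delta_{ij}>0$ also holds at time $k-1$. Suppose the same is true for $k+1$. Then every term in

$$(x^{k+1}-x^k)'z=\tfrac12\sum_{i<j}\delta_{ij}\{\operatorname{sign}(x_i^k-x_j^k)-\operatorname{sign}(x_i^{k-1}-x_j^{k-1})\}(z_i-z_j)$$

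vanishes, both for $z=x^k$ and for $z=x^{k+1}$. This forces $x^{k+1}=x^k$. Thus $N-1$ is at most twice the number of productive times. Q.E.D.

## 4. Lower Bounds for Unit Weights

It is convenient to allow an extra constant term in (3), and to remove it later. A *system* is a set $C$ of $m$ objects with dissimilarities and a vector $h$, the *field*. It is iterated by

$$F_h(x)_i=h_i+\tfrac12\sum_{j\in C}\delta_{ij}\operatorname{sign}(x_i-x_j).$$

We write $F_h(\pi)$ if $x$ has the strict order $\pi$, and $\bar\pi$ for the reverse order. Three simple facts will be used repeatedly.

1. If $i$ passes $j$ upwards, then in the next iterate $i$ is raised and $j$ is lowered by $\delta_{ij}$. These effects add. So we can specify a system by its dissimilarities, its initial order, and its first iterate.
2. Adding a constant to $h$ translates the iterates, and $F_{-h}(-x)=-F_h(x)$.
3. A field $g$ whose coordinates have order $\pi$, with large enough gaps, *forces* $\pi$. This means that $F_g(x)$ has order $\pi$ for every $x$.

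A system with positive dissimilarities and initial order $\pi$ is a *reverser with time $T$* if the following conditions hold. The iterates have no ties, and $T$ is the first time their order is $\bar\pi$. The vector $x^\infty=F_h(\bar\pi)$ again has order $\bar\pi$. For $1\le k<T$ all coordinates of $x^k$ lie strictly between $\min x^\infty$ and $\max x^\infty$.

**Lemma 1:** *For every $m\ge2$ there is a reverser with $m$ objects and time $T\ge2^{(m-3)/2}$.*

*Proof:* For $m=2,3$ take a field that forces $\bar\pi$. We show that two more objects suffice to double $T$.

Let $i$ be the lowest and $j$ the highest object in $\bar\pi$. Observe that $x_i^\infty$ is the smallest value, and $x_j^\infty$ the largest value, that $F_h$ can assign to these objects. It follows that among the iterates the value $\min x^\infty$ is taken only by $i$, exactly from some time $t\in\{T,T+1\}$ on, and that no smaller value occurs. In the same way $\max x^\infty$ is taken only by $j$, from a time $t'\in\{T,T+1\}$ on. Choose $\alpha$ just above $\min x^\infty$ and $\beta$ just below $\max x^\infty$, so that all other values that occur lie in $(\alpha,\beta)$. Let $g$ force $\bar\pi$.

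Add objects $P$ and $Q$, with initial order $Q<P<C$ and with $C$ in order $\pi$. For $l\in C$ put

$$\delta_{Pl}=A+2h_l,\qquad \delta_{Ql}=B-h_l-g_l,\qquad \delta_{PQ}=B.$$

Here $A$ is large and $B$ is large compared with $mA$. In the first iterate $C$ is at $x^1$, $P$ is at $\alpha$, and $Q$ is at $-A-\beta$. The total field on an object $l\in C$ is initially $h_l$. It is $-h_l-A$ after $P$ has passed $l$, and $g_l-A-B$ after $Q$ has passed as well. With $O(1)$ for terms independent of $A$ and $B$, the new iterates are as follows.

- At times $k\le t$ the set $C$ is at $x^k$, and $P,Q$ are at rest. At time $t$ the object $i$, and no other object of $C$, is below $P$.
- At time $t+1$ the object $i$ is at $-A-x_i^1$, which is above $Q$. The rest of $C$ is at $x^\infty$, and $P$ is at $A+O(1)$. The order is $Q<C<P$, with $C$ in order $\bar\pi$.
- At times $t+1+k$, for $1\le k\le t'$, the set $C$ is at $-A-x^k$ and $P$ is at $mA+O(1)$. At the last of these times $j$, and no other object, is below $Q$, and $C$ has order $\pi$.
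- At time $t+t'+2$ the object $j$ is at $-A-B+F_g(\pi)_j$. The rest of $C$ is at $-A-x^\infty$, and $Q$ is at $B-A+O(1)$. The order is $C<P<Q$, with $C$ in order $\pi$.
- At time $T'=t+t'+3$ the set $C$ is at $-A-B+F_g(\pi)$, $P$ is at $mA-B+O(1)$, and $Q$ is at $(m+1)B-A+O(1)$.

At time $T'$ the initial order is reversed for the first time. One more step moves $C$ to $-A-B+F_g(\bar\pi)$, and the order stays the same. The final position of $Q$ is above all coordinates before time $T'$. The final position of $i$ is below all of them, because $F_g(\bar\pi)_i\le F_g(\pi)_i<F_g(\pi)_j$. Thus we have a reverser with $T'>2T$. Q.E.D.

We now remove the field, and at the same time arrange that a standard start produces the required initial order. The *classical scaling start* is the leading eigenvector of the doubly centered matrix with elements $-\frac12\delta_{ij}^2$ (Torgerson 1958).

**Lemma 2:** *Given a system on $C$ and an order $\pi$, we can add objects, with positive new dissimilarities, so that under (3) the set $C$ follows the iterates of the system from $\pi$, up to translation and possibly reflection. This can be done*

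*(a) with four new objects, from the classical scaling start;*

*(b) with any number $c\ge3$ of new objects, from time 2 on, for a fraction at least $1-2/c$ of all strict starting orders.*

*Proof:* Let $g$ have order $\pi$, with gaps so large that $2h+3g$ has order $\pi$ and $h+rg$ forces $\pi$ for all $r\ge1$.

For (a), let $\xi$ be zero on $C$ and equal to $-2,-1,1,2$ on the new objects. Give every pair that involves a new object the dissimilarity $H|\xi_i-\xi_j|$. Then, for each $i\in C$, add $g_i$ to its dissimilarity from the object at $-2$, and add $2h_i-g_i$ to its dissimilarity from the object at $-1$.

As $H\to\infty$ the doubly centered matrix is $H^2\xi\xi'+O(H)$. Its leading eigenvalue $\lambda$ is simple and positive, with a centered eigenvector $v=\xi+O(1/H)$. For $i,j\in C$,

$$\lambda(v_i-v_j)=-\tfrac12\sum_l(\delta_{il}^2-\delta_{jl}^2)v_l=H\{(2h_i+3g_i)-(2h_j+3g_j)\}+O(1).$$

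So for large $H$ the start $v$ has $C$ in order $\pi$, with two new objects on each side. All later iterates are $\frac n2H\xi+O(1)$. The new objects therefore stay in place, and they contribute exactly $h_i$ to the coordinate of $i\in C$.

For (b), call the new objects $L,R$ and $J_1,\dots,J_{c-2}$. For $i\in C$ put

$$\delta_{J_li}=H_1+g_i,\quad \delta_{Li}=H_1+2h_i+(c-2)g_i,\quad \delta_{LJ_l}=H_2,\quad\delta_{LR}=H_3,$$

with $H_1,H_2,H_3$ successively large. The other new dissimilarities are one.

Suppose $L$ starts below $R$; the other case is the mirror image. From time 1 on, $L$ is the lowest and $R$ the highest object. At time 1 the object $J_l$ is below all of $C$ if it started below $L$, and above all of $C$ otherwise. From time 2 on it is above all of $C$.

When $r$ of the $J_l$ are below $C$ and the others above, the field on $C$ is $h+rg$ plus a constant. So if $r\ge1$ at time 1, then $C$ has order $\pi$ at time 2, and its field is $h$ plus a constant ever after. This fails only if $L$ starts as the lowest of the new objects or, in the mirrored case, as the highest. These orders form a fraction $2/c$. Q.E.D.

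**Theorem 3:** *Suppose the weights are one and $n\ge6$.*

*(a) There are positive dissimilarities for which $N\ge2^{(n-7)/2}$ from the classical scaling start.*

*(b) For $3\le c\le n-2$ there are positive dissimilarities for which $N\ge2^{(n-c-3)/2}$ from a fraction at least $1-2/c$ of all strict starting orders.*

*Proof:* Apply Lemma 2 to the reversers of Lemma 1. The order of a reverser still changes at time $T$, so $N\ge T$. Q.E.D.

Take $c$ close to $\sqrt n$, and draw the starting coordinates independently from a continuous distribution. Then the algorithm needs $2^{(1/2-o(1))n}$ steps or more, with probability tending to one.

## 5. A Small Example

The doubling is already visible with five objects. Let

$$\Delta=\begin{pmatrix}0&96&56&34&26\\96&0&20&16&24\\56&20&0&14&6\\34&16&14&0&2\\26&24&6&2&0\end{pmatrix},$$

and start from the order 12345. Object 1 stays at $-106$ and merely supplies the field. Objects 4 and 5 form the inner reverser, while objects 3 and 2 play the parts of $P$ and $Q$.

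| $k$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | order | $\tau_1$ | $\tau_2$ | $\tau_3$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 18 | 28 | 31 | 29 | 12354 | 31 | 60 | 88 |
| 2 | 18 | 28 | 33 | 27 | 12534 | 33 | 61 | 88 |
| 3 | 18 | 34 | 33 | 21 | 12543 | 34 | 67 | 88 |
| 4 | 18 | 48 | 19 | 21 | 12453 | 48 | 69 | 88 |
| 5 | 18 | 48 | 17 | 23 | 14253 | 48 | 71 | 89 |
| 6 | 34 | 48 | 1 | 23 | 14523 | 48 | 82 | 105 |
| 7 | 58 | 48 | 1 | −1 | 15432 | 58 | 106 | 107 |
| 8 | 78 | 28 | 3 | −3 | 15432 | 78 | 106 | 109 |

Objects 4 and 5 change places three times. The last three columns illustrate Theorem 1.

## 6. Predicting the Final Configuration

With positive dissimilarities it is easy to find *some* local minimum. Fill the positions from the top down. If $S$ is the set already placed, add an object $i$ that maximizes $f(S\cup\{i\})-f(S)$. These increments decrease strictly, and by (4) they are the coordinates of the next iterate. The order therefore reproduces itself. Finding the particular configuration at which the algorithm stops is another matter.

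**Theorem 4:** *Given non-negative integer dissimilarities, unit weights, a starting order, and two objects, it is PSPACE-complete to decide whether the first object is below the second in the final configuration.*

The proof uses systems that report a truth value by leaving an interval. A *machine* for a Boolean function $\psi(z)$ is a system with at least two objects, an initial order $\pi$, a field $h(z)$ that is affine in $z\in\{0,1\}^r$, and a threshold $\theta>0$. For every $z$ we require the following.

- No coordinate of $x^1,x^2,\dots$ equals $\pm\theta$, and there is a first time $t\ge1$ at which some coordinate is outside $[-\theta,\theta]$.
- If $\psi(z)=1$, no coordinate of $x^t$ or $x^{t+1}$ is below $-\theta$. We say that the machine *exits upwards*.
- If $\psi(z)=0$, no coordinate of $x^t$ or $x^{t+1}$ is above $\theta$. The machine *exits downwards*.

**Lemma 3:** *From a machine for $\psi(z,\zeta)$, with $\zeta$ a single variable, we obtain a machine for $\neg\exists\zeta\,\psi(z,\zeta)$ by adding four objects.*

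*Proof:* Let the machine have object set $C$, of size $m$. Choose an integer $K$ larger than $\theta$ and than all $|F_{h(z,\zeta)}(x)_i|$. Let $e=h(z,1)-h(z,0)$, which does not depend on $z$. Let $g_i$ be $2K$ times the rank of $i$ in $\pi$, so that $h(z,0)+g$ forces $\pi$. Put

$$A=8(m+1)K,\qquad E=(m+6)A,\qquad B=4E.$$

Add objects with initial order $Z<P<C<Q<R$. In the first iterate $Z,P,Q,R$ are at $-2A,-\theta,\theta,A/2$, and $C$ is at $F_{h(z,0)}(\pi)$. For $i\in C$ put

$$\delta_{Pi}=A-g_i,\quad\delta_{Ri}=A-g_i+e_i,\quad\delta_{Qi}=\delta_{Zi}=B,\quad\delta_{PR}=3A,\quad\delta_{RZ}=2A-\theta.$$

The other new dissimilarities are zero. The new threshold is $6E$.

Apart from the displacements $\pm B$ caused by passings between $C$ and $\{Q,Z\}$, every coordinate is less than $E$ in absolute value. No ties between $C$ and $\{Q,Z\}$ will occur, so no coordinate equals $\pm6E$.

At first $C$ runs as the old machine with $\zeta=0$. Suppose this run exits downwards at time $t$, so that some objects of $C$ are below $P$.

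- At time $t+1$ these objects are within $A/4$ of $-A$, and the others are in $(-K,\theta)$. Moreover $P$ is above $3A/4$. Thus $C$ is still between $Z$ and $Q$, and $P$ has passed all of $C$ as well as $R$.
- At time $t+2$ all of $C$ is within $A/4$ of $-A$, in order $\pi$, because its field is $h(z,0)+g-A$. The object $R$ is at $-5A/2$, so it has passed $C$ and $Z$.
- At time $t+3$ the field on $C$ is $h(z,1)$, and $Z$ has been raised to $-\theta$.

A second run, with $\zeta=1$, has now begun between $Z$ at $-\theta$ and $Q$ at $\theta$. During this run $P$ stays above and $R$ stays below all other objects.

Suppose that either run exits upwards, at time $t$. At time $t+1$ the objects that have passed $Q$ are above $B-E$, and $Q$ is below $-B+E$. The other objects of $C$ are where the old machine puts them, hence above $-\theta$. So all of $C$ is above both $Q$ and $Z$. This relation persists, for it places $C$ within $E$ of $B$, $Q$ within $E$ of $-mB$, and $Z,P,R$ within $E$ of zero. Nothing ever exceeds $6E$, and $Q$ falls below $-6E$. The new machine exits downwards.

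The remaining case is that the second run exits downwards. The mirrored argument shows that $C$ ends below both $Z$ and $Q$, within $E$ of $-B$, while $Z$ ends within $E$ of $mB$. The new machine exits upwards. This happens exactly when $\psi(z,0)=\psi(z,1)=0$. Q.E.D.

*Proof of Theorem 4:* The iterates (3) are half-integers of polynomial length, so the problem is in PSPACE.

For hardness, take a conjunction $\psi(z_1,\dots,z_r)$ of clauses with three literals each. It is PSPACE-complete to decide the truth of

$$\neg\exists z_1\,\neg\exists z_2\cdots\neg\exists z_r\ \psi,\tag{6}$$

since for even $r$ the prefix reads $\forall\exists\cdots\forall\exists$ (Stockmeyer and Meyer 1973).

We first build a machine for $\psi$, with $\theta=6$. Each clause gets an object whose dissimilarities are all zero, and whose field is $-7$ plus twice the number of its true literals. Three more objects serve as a clock. They have initial order 123, first iterate $(1,0,2)$, and $\delta_{12}=2$, $\delta_{13}=4$, $\delta_{23}=0$. Their next iterates are $(3,-2,2)$ and $(7,-2,-2)$, and the latter is final. If some clause is false the machine exits downwards at time 1. Otherwise it exits upwards at time 3.

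Now apply Lemma 3 a total of $r$ times. The dissimilarities and the doubled fields remain integers, and each application multiplies their size by at most a polynomial in the number of objects. In the last application, $Q$ ends below the objects of $C$ if (6) is false, and above them if it is true.

Finally remove the field by Lemma 2(b), with $c=3$ and a start in which $J_1<L<R$. The constants in that construction can also be taken to be integers of polynomial length. Q.E.D.

## 7. General Weights

Theorem 1 depends on the special form of $V$ for unit weights. We now show that for general weights the crude bound (2) is correct up to a constant in the exponent.

**Theorem 5:** *There are problems with $n$ objects and positive weights and dissimilarities, and starts for them, such that $N\ge n^{(1/10-o(1))n}$.*

The idea is to build an odometer with about $n/10$ digits. All digits are read against a single row of heavily weighted objects, which we call *posts*. We write $\|\cdot\|$ for the largest absolute row sum of a matrix.

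**Lemma 4:** *Let $\phi_1,\dots,\phi_m$ be odd nondecreasing step functions, with jumps in a finite nonempty set $\Theta=-\Theta$. Suppose that $\|G-I\|\le\frac14$, and that $DG$ is symmetric for some positive diagonal matrix $D$. Let $y^0,\dots,y^T$ satisfy*

$$y^{k+1}=G\phi(y^k),\qquad \phi(y)=(\phi_1(y_1),\dots,\phi_m(y_m))',$$

*with no $y_i^k$ at a jump of $\phi_i$. Then for every $n\ge2m+|\Theta|$ there is a problem with $n$ objects and positive weights and dissimilarities, and a start, such that the order of $x^k$ determines $\phi(y^k)$, by a fixed rule, for all $k\le T$.*

*Proof:* We have $\|G^{-1}-I\|\le\frac13$. Hence the symmetric matrix $M=DG^{-1}$ has $c_i=M_{ii}-\sum_{j\ne i}|M_{ij}|>0$ for all $i$.

Take two objects $i^+,i^-$ for each $i$, and one post for each $t\in\Theta$. For $i\neq j$, give weight $\max(-M_{ij},0)$ to the pairs $i^+j^+$ and $i^-j^-$, and weight $\max(M_{ij},0)$ to the pairs $i^+j^-$. The pairs $i^+i^-$ have weight zero, and all dissimilarities among these $2m$ objects are zero.

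Join $i^\pm$ to each post $t$ with weight $c_i/|\Theta|$. Choose the dissimilarity so that its product with this weight is $\frac12D_{ii}$ times the jump of $\phi_i$ at $t$. Join posts $t,t'$ with a large weight $\Omega$ and dissimilarity $|t-t'|$.

Suppose that in $x$ the posts are in their natural order, and that $i^\pm$ is placed relative to the jumps of $\phi_i$ as $\pm y_i$ is. Then $b_{i^\pm}(x)=\pm D_{ii}\phi_i(y_i)$, and $b_t(x)=\Omega|\Theta|t+O(1)$.

Translate $\tilde x=\Gamma(x)$ so that the posts sum to zero. The posts then drop out of the rows of $V\tilde x=b(x)$ that belong to the objects $i^\pm$. These rows form a strictly diagonally dominant system. It is solved by $\tilde x_{i^\pm}=\pm\tilde y_i$, where $M\tilde y=D\phi(y)$, that is, $\tilde y=G\phi(y)$. The remaining rows give $\tilde x_t=t+O(1/\Omega)$. If we start with the posts at $\Theta$ and with $i^\pm$ at $\pm y_i^0$, the assertion follows by induction for large $\Omega$.

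Any surplus objects are attached to a single post, with weight one and dissimilarity zero, and have no influence. Finally, replace all zero weights and dissimilarities by small positive numbers. This changes $\Gamma$ uniformly little, and so preserves the finitely many strict comparisons we have used. Q.E.D.

*Proof of Theorem 5:* Fix positive integers $q$ and $r$, let $K=1000$, and let $\mu>0$ be small in terms of $q$. For each digit $l=1,\dots,r$ there are five variables. The variable $a_l$ ranges over the multiples of $1/K$ in $[-1,1]$. The variables $u_l,\bar u_l$ range over the even integers, and $v_l,\bar v_l$ over the odd integers, in $[-2q,2q]$. Initially $a_l=1$, $u_l=\bar u_l=-2q$, and $v_l=\bar v_l=-2q+1$. Put

$$d_l=u_l-v_l,\qquad e_l=d_l+\frac{u_{l+1}}{2q}\ \ (l<r),\qquad e_r=2d_r,$$

$$\varepsilon_l=\mu^{4(r-l)+2},\qquad \gamma_l=\Big(2-\frac1{2q}\Big)\varepsilon_l .$$

In one step every variable is replaced by the value in its range nearest to the following linear form. Terms with index $0$ or $r+1$ are omitted.

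$$\begin{aligned}
a_l:&\quad a_l+(\bar u_{l-1}-\bar v_{l-1})/K+\mu(1-\gamma_l)(u_l+v_l),\\
u_l:&\quad u_l+(1-\gamma_l)a_l+\tfrac34\mu(\bar u_l-u_l)-\varepsilon_le_l-\mu\varepsilon_ld_{l-1}/(2q),\\
v_l:&\quad v_l+(1-\gamma_l)a_l+\tfrac34\mu(\bar v_l-v_l)+\varepsilon_le_l,\\
\bar u_l:&\quad \tfrac14\bar u_l+\tfrac34u_l+\mu a_{l+1}/K,\\
\bar v_l:&\quad \tfrac14\bar v_l+\tfrac34v_l-\mu a_{l+1}/K.
\end{aligned}\tag{7}$$

*The rules of the odometer.* Call digit $l$ *ready* if $l=r$ or $u_{l+1}=2qd_l$. We claim that no rounding is ever a tie, that $d_l=\pm1$ always, and that each step follows three rules.

1. The pair $(\bar u_l,\bar v_l)$ takes over the value of $(u_l,v_l)$.
2. The variable $a_1$ stays equal to one. For $l>1$, $a_l$ moves by $(\bar u_{l-1}-\bar v_{l-1})/K$ if its range permits.
3. If digit $l$ is ready and $a_l=1$, the smaller of $u_l,v_l$ increases by two. If it is ready and $a_l=-1$, the larger decreases by two. These moves are made only if the range permits, and no other moves occur.

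We use induction on time. Rule 1 holds because $|\bar u_l-u_l|\le2$ and $|\bar v_l-v_l|\le 2$. Rule 2 holds as soon as $4q\mu<1/(2K)$. For rule 3 we treat $u_l$; the argument for $v_l$ is the same with the sign of $e_l$ reversed.

If $u_l$ increased in the previous step, then it is now the larger of the pair, and $a_l\ge1-1/K$. Its form is $u_l+a_l-\frac32\mu+O(\mu^2)$, so it does not move, in agreement with the rule. A decrease is symmetric.

Otherwise $\bar u_l=u_l$, and the form is $u_l+(1-\gamma_l)a_l-\varepsilon_le_l$, with an error of at most $\mu\varepsilon_l/(2q)$. If $|a_l|<1$ there is no move. Now $e_l$ is a multiple of $1/q$ in $[-2,2]$, and $e_l=\pm2$ exactly if the digit is ready and $d_l=\pm1$. For $a_l=1$ the form exceeds $u_l+1$ exactly if $e_l=-2$. For $a_l=-1$ it is below $u_l-1$ exactly if $e_l=2$. This proves the claim.

*The number of moves.* The pair $(u_l,v_l)$ moves along a path with $4q$ positions, whose two ends are characterized by $u_l=\pm2q$. Each move changes the sign of $d_l$.

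If $a_l$ is eventually constant at $\pm1$, then $u_l$ is eventually $\pm2q$. We see this by downward induction on $l$. The digit eventually moves in one direction only, and so it stops. If $l<r$, then $a_{l+1}$ settles at $d_l$, and $u_{l+1}$ settles at $2qd_l$. In any case the digit is eventually ready forever, so it can only have stopped at the end of its path.

In particular digit 1 makes $4q-1$ moves. Between two consecutive moves of digit $l$, digit $l+1$ must travel from one end of its path to the other. If $n_l$ is the number of moves of digit $l$, then $n_{l+1}\ge(n_l-1)(4q-1)$. It follows that $n_r>(4q-2)^r$.

*Application of Lemma 4.* Let $U$ be the coefficient matrix of (7), and $\Lambda$ its diagonal part. The matrix $U$ becomes symmetric if we multiply the row of $a_l$ by $\mu^{3l}$, the rows of $u_l,v_l$ by $\mu^{3l+1}$, and the rows of $\bar u_l,\bar v_l$ by $\mu^{3l+2}$. Here we use $\varepsilon_l=\mu^4\varepsilon_{l+1}$. Call this diagonal multiplier $D_0$.

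Let $S$ be diagonal, with elements $5$ for the $a_l$, $1$ for the $u_l,v_l$, and $\frac14$ for the $\bar u_l,\bar v_l$. Let $y$ be $S$ times the vector of forms (7), with $y^0$ equal to $S$ times the initial values. Let $\phi_i(y_i)$ be $S_{ii}\Lambda_{ii}$ times the value in the range of variable $i$ nearest to $y_i/S_{ii}$. Then

$$y^{k+1}=G\phi(y^k),\qquad G=SU(S\Lambda)^{-1}.$$

The matrix $G$ has unit diagonal, and $D_0S^{-2}\Lambda^{-1}G$ is symmetric. As $\mu\to0$, the absolute off-diagonal row sums of $G$ tend to at most $4/25$, $1/5$ and $3/16$ for the three kinds of variables. Thus $\|G-I\|\le\frac14$ for small $\mu$.

All digits share the same jump points, and $|\Theta|\le8q+2000$. Lemma 4 gives $N\ge(4q-2)^r$ whenever $n\ge10r+8q+2000$. Now take $q=\lfloor n/\log n\rfloor$ and $r$ as large as possible. Q.E.D.

## 8. Summary and Conclusions

The worst-case number of majorization steps in unidimensional scaling lies between $2^{(n-7)/2}$ and $2^{n+1}$ for unit weights. For general weights it lies between $n^{(1/10-o(1))n}$ and $n^n$. So the weights change the order of the exponent, from $n$ to $n\log n$. We have not determined the best constant in either exponent.

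Finite convergence, then, does not mean fast convergence, and a derivative equal to zero says nothing about the length of the iterations. Neither the classical start nor a random start gives protection. Unless P = PSPACE, no polynomial method can always predict where the algorithm will stop, although some local minimum is easy to find.

These are worst-case statements about exact arithmetic. Theorem 2(b) shows that with unit weights the number of steps is polynomial whenever the positive dissimilarities have a polynomially bounded ratio, as they do for data from rating scales. The main question we leave open is whether the triangle inequality alone is also enough for a polynomial bound.
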